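\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\title{Bag-stacking and the best bagged model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacking is used in the hope that it predicts at least as well as the best of the models it combines. The standard guarantees for general learning algorithms compare it with models that were denied part of the data. We compare it with bagged models trained on all $n$ examples. For bounded regression with the squared loss, we construct a combiner whose expected error exceeds that of the best of $T$ bagged models by at most $n^{-1+o(1)}$, provided that $\log T=n^{o(1)}$. The leading constant is one, and both the base algorithms and the distribution are arbitrary. The exponent is optimal, and a factor beyond the classical rate $(\log T)/n$ is necessary. Weights fitted to out-of-bag predictions do not have this property, since they can lose $n^{-1/2}$. Nor does the result follow from stability: we show that the minimax regret of stacking algorithms with hypothesis stability $\beta$ is of order $\min\{1,\sqrt{\beta\log T}+(\log T)/n\}$.
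\end{abstract}

\section{Introduction}

Stacking~\cite{wolpert,breimanstack} trains several models and then learns how to combine them. In bag-stacking~\cite{ting}, the models are fitted to resamples of the training set, as in bagging~\cite{breimanbag}. A typical use is to combine random forests that differ in their tuning parameters. The aim is to do as well as the best candidate without knowing which one it is.

Arsov, Pavlovski and Kocarev~\cite{apk} asked why and when these methods work, and proposed hypothesis stability as the explanation. The central difficulty is that the models and the combiner need the same data. If $h$ of the $n$ examples are reserved for the combiner, then combining $T$ models costs about $(\log T)/h$. But withholding these examples can raise the variance of a bagged model by about $h/n$. Balancing the two terms gives $\sqrt{(\log T)/n}$, far from the rate $(\log T)/n$ that is possible for fixed predictors~\cite{tsybakov}.

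We show that for bagged models almost all of this loss can be avoided. Our contributions are the following.
\begin{itemize}
\item We give a combiner that matches the best of $T$ arbitrary bagged models, each trained on the whole sample, up to $n^{-1+o(1)}$ when $\log T=n^{o(1)}$ (Theorem~\ref{thm:main}). For $T=n^{o(1)}$ it can also match their best convex combination (Corollary~\ref{cor:convex}).
\item We prove that every combiner can be made to lose order $(\log T)(\log n)/n$ (Theorem~\ref{thm:lower}), and that the usual out-of-bag combiners can lose order $n^{-1/2}$ (Proposition~\ref{prop:oob}).
\item We determine, up to constants, what hypothesis stability alone can guarantee for stacking (Theorem~\ref{thm:stability}). Even two algorithms with stability $1/n$ can force a regret of order $n^{-1/2}$.
\end{itemize}

The main proof rests on an alternative. If the residual of the best model is correlated with a direction that can be tested on unused examples, then a step in that direction improves the model, and the improvement pays for the uncertainty in choosing it. If there is no such direction, then the model is close to every other model with the same property. It is close in a sense strong enough for their errors to be compared accurately on the training set.

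Section~\ref{sec:notation} fixes notation. Section~\ref{sec:ensembles} describes the ensembles and the failure of out-of-bag weights, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} contains the main results and their proofs. Section~\ref{sec:conclusion} concludes.

\section{Notation and Prerequisites}
\label{sec:notation}

The training set $\D=(Z_1,\dots,Z_n)$ consists of independent examples $Z_i=(X_i,Y_i)$ from an unknown distribution $P$ on $\mathcal X\times[-1,1]$. We write $[n]=\{1,\dots,n\}$. The examples indexed by $I$ form $\D_I$, and $\D^{\backslash i}$ is $\D$ without $Z_i$. All maps are measurable, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. A $k$-set is a set with $k$ elements, and $\avg$ is a uniform average.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, so they integrate over a test example $(X,Y)$ only. The generalization error of a predictor $f$ is
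\[
R(f)=\|Y-f\|^2 .
\]
Clipping $f$ to $[-1,1]$ does not increase it.

We use two classical facts. The first is Bernstein's inequality: the mean of $b$ independent copies of a variable $\xi$ with $|\xi|\le M$ differs from $\E\xi$ by at most
\begin{equation}\label{eq:bernstein}
\sqrt{2t\,\E\xi^2/b}+4Mt/(3b)
\end{equation}
with probability at least $1-2e^{-t}$. The second is the Hoeffding decomposition~\cite{hoeffding}. If $f$ is a symmetric function of $m$ examples with values in the unit ball of $L^2(P)$, then for every $m$-set $S$,
\begin{equation}\label{eq:hoeffding}
f(\D_S)=\sum_{J\subseteq S}h_J,\qquad \sum_{d=0}^m\binom md\sigma_d^2\le1 .
\end{equation}
Here $h_J$ depends only on $\D_J$, $\E\langle h_J,h_{J'}\rangle=0$ for $J\ne J'$, and $\sigma_d^2=\E\|h_J\|^2$ for $|J|=d$.

\section{Combining Predictors: Bagged Models and Regret}
\label{sec:ensembles}

\subsection{Bagging as an average over subsets}

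\begin{definition}{\textbf{(Bagged model)}}\label{def:bagged}
A base algorithm with bag size $m$ is a symmetric map $f$ from $m$ examples to predictors $\mathcal X\to[-1,1]$. For $|I|\ge m$, its bagged model on $\D_I$ is
\[
F(\D_I)=\avg_{S\subseteq I,\ |S|=m}f(\D_S).
\]
We write $F$ for $F(\D)$, the model trained on the whole sample.
\end{definition}

Our only requirement will be $m\le(1-q)n$ for some $q>0$. This covers the usual ensembles. Suppose $\tilde F$ averages any number of runs of a possibly randomized algorithm with outputs in $[-1,1]$. Suppose also that its bags are chosen independently of the data and contain at most $m$ distinct indices. Averaging $\tilde F$ over its randomness and over the permutations of $\D$ gives a model $F$ as in Definition~\ref{def:bagged}, and $\E R(F)\le\E R(\tilde F)$ by Jensen's inequality. It is therefore enough to compete with $F$. This applies to subbagging, to dagging, and to libraries with several bag sizes.

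A bootstrap sample of size $n\ge2$ has at most $3n/4$ distinct indices on average. By the bounded differences inequality it has more than $7n/8$ with probability at most $e^{-n/32}$. Replacing the fits on such bags by zero changes the expected error by at most $4e^{-n/32}$. Thus ordinary bagging and random forests are covered with $q=1/8$, up to this negligible term.

\subsection{Stacking: the out-of-bag approach}

A \emph{combiner} is any procedure that has access to $\D$ and to a library of $T$ algorithms, but not to $P$, and returns a predictor $\hat F$. If $F_1,\dots,F_T$ are the library's models trained on all of $\D$, the \emph{regret} of the combiner is
\[
\E R(\hat F)-\min_{j\le T}\E R(F_j).
\]

For bagged models there is a natural combiner that discards no data. Let $p_{ij}=F_j(\D^{\backslash i})(X_i)$ be the out-of-bag predictions, let $e_j$ be the coordinate vectors, and put
\[
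\hat R(\theta)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_j\theta_jp_{ij}\Big)^2,\qquad
Q_\nu(\theta)=(1-\nu)\hat R(\theta)+\nu\sum_j\theta_j\hat R(e_j).
\]
Minimize $Q_\nu$ over the probability simplex and return $\sum_j\hat\theta_jF_j$. The value $\nu=0$ gives leave-one-out stacking with convex weights, $\nu=1$ gives selection by out-of-bag error, and $\nu=1/2$ gives $Q$-aggregation~\cite{lecue}. All of them can fail, even when the library contains the Bayes predictor.

\begin{proposition}{\textup{\textbf{(Out-of-bag weights can be misled)}}}\label{prop:oob}
Let $n=2m$ with $m$ odd and sufficiently large. There are a distribution and $n+1$ bagged models, one of which is the Bayes predictor, such that for every $\nu\in[0,1]$ the combiner above has regret at least $cn^{-1/2}$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $\{\pm1\}^n$ and let $Y$ be an independent uniform sign. Put $\eta_j(S)=\sum_{i\in S}X_{ij}Y_i$. Take $f_0=0$, which is the Bayes predictor, and
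\[
f_j(\D_S)(x)=\varepsilon-\tfrac12\sign(\eta_j(S))\,x_j,\qquad j\in[n],
\]
with $\varepsilon$ chosen below. Let $\bar Y$ be the mean label, and let $S$ range over the $m$-subsets of $[n]$. Then
\begin{equation}\label{eq:oob}
\frac1n\sum_iY_ip_{ij}-\varepsilon\bar Y
=-\frac1n\avg_S\sign(\eta_j(S))\,\eta_j(S^c)
\le\frac1n\avg_S|\eta_j(S)-\eta_j(S^c)|\le\sqrt{2/n},
\end{equation}
because the mean square of $\eta_j(S)-\eta_j(S^c)$ is at most $n+n/(n-1)$.

If $\eta_j([n])=0$, the left side of \eqref{eq:oob} equals $\kappa=\avg_S|\eta_j(S)|/n$. This number depends only on $n$, and it has order $n^{-1/2}$ by the hypergeometric central limit theorem. By symmetry, $p_{ij}=\varepsilon+\kappa Y_i$ for every $i$ in this case. Set $\varepsilon=\sqrt{\kappa/2}$.

The events $\eta_j([n])=0$ are independent and have probability of order $n^{-1/2}$. So with probability tending to one, one of them occurs and $|\bar Y|\le n^{-1/3}$. For such a $j$ and large $n$,
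\[
Q_\nu(e_j)=(1-\kappa)^2-2\varepsilon(1-\kappa)\bar Y+\varepsilon^2\le1-\kappa .
\]
On the same event, \eqref{eq:oob} gives $Q_\nu(\theta)\ge1-4(1-\theta_0)/\sqrt n$ for every $\theta$. Hence $1-\hat\theta_0\ge\kappa\sqrt n/4\ge c$. The stacked predictor has mean $\varepsilon(1-\hat\theta_0)$ over $X$, so its error is at least $1+c\kappa$. Off this event its error is at least $1=R(F_0)$.
\end{proof}

\section{Related work: oracle inequalities and stability}
\label{sec:related}

\subsection{Oracle inequalities for stacking and aggregation}

For $T$ fixed predictors the optimal regret has order $(\log T)/n$~\cite{tsybakov}. It is attained by progressive mixtures, by the star algorithm~\cite{audibert} and by $Q$-aggregation~\cite{lecue}. We will use the following form.

\begin{theorem}{\textup{\textbf{(Progressive mixture)} \cite{catoni,audibert}}}\label{thm:pm}
Given $T$ fixed predictors with values in $[-1,1]$ and $h\ge0$ independent examples from $P$, the progressive mixture rule has regret at most $8\log T/(h+1)$.
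\end{theorem}

For general learning algorithms, the oracle inequalities for cross-validation and the super learner~\cite{vdv,vdl}, their extension to learned combiners~\cite{hasson}, and those for aggregated hold-out~\cite{agghoo} compare with models trained on the training part of a split. Maillard, Arlot and Lerasle~\cite{agghoo} point out this limitation explicitly. Comparisons with full-sample models are known for projections and affine estimators in fixed design~\cite{leung,dalalyan,bellec,chen,peng}, where the form of the estimators supplies accurate risk estimates.

For bagged models, Cornec~\cite{cornec} and Du, Patil, Roeder and Kuchibhotla~\cite{du} study cross-validated and out-of-bag risk estimates. Selection based on uniform accuracy of such estimates gives, in general, remainders no better than order $n^{-1/2}$. We know of no earlier result for arbitrary full-sample bagged models with leading constant one and a remainder of smaller order.

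\subsection{Stability of bagging and stacking}

\begin{definition}{\textbf{(Hypothesis stability)} \cite{bousquet,elisseeff}}\label{def:stability}
Let $\mathcal A$ be an algorithm with outputs in $[-1,1]$, defined for sample sizes $0,\dots,n$. It has hypothesis stability $\beta$ under $P$ if
\[
\E\,\big|\mathcal A(\D')(X)-\mathcal A(\D'^{\backslash i})(X)\big|\le\beta
\]
for every $i$ and every i.i.d.\ sample $\D'$ of size at most $n$.
\end{definition}

Elisseeff, Evgeniou and Pontil~\cite{elisseeff} bound the stability of bagging in terms of that of the base algorithm. Soloff, Barber and Willett~\cite{soloff} remove all assumptions on the base algorithm except boundedness. For fixed $q$, they show that deleting a random example changes a bagged prediction by $O(n^{-1/2})$ in root mean square. Barber and Samworth~\cite{barber} extend this to other ensembles and perturbations.

The paper~\cite{apk} proposes that the stability of a stack is the product of the stabilities of its components. This cannot hold in general, since adding a constant base model would make the product zero, and we do not use it. Theorem~\ref{thm:stability} gives the exact order of the regret that stability of the components can guarantee.

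\section{Regret analysis of bag-stacking: why and how well does it work?}
\label{sec:main}

\begin{theorem}{\textup{\textbf{(Bag-stacking matches the best bagged model)}}}\label{thm:main}
Let $n\ge3$, $T\ge2$, $0<q<1$ and $\Lambda=\log(Tn)$. For any $T$ base algorithms with bag size $m\le(1-q)n$ and any distribution $P$, the output $\hat F$ of Algorithm~\ref{alg:main} satisfies
\[
\E R(\hat F)\le\min_{j\le T}\E R(F_j)+\frac{\Lambda^C\exp\big(C\sqrt{\log n\,\log\Lambda}\big)}{qn}.
\]
In particular, the regret is at most $n^{-1+o(1)}$ if $q$ is fixed and $\log T=n^{o(1)}$.
\end{theorem}

\begin{corollary}{\textup{\textbf{(Best weighted ensemble)}}}\label{cor:convex}
If $q$ is fixed and $T=n^{o(1)}$, there is a combiner with
\[
\E R(\hat F)\le\min_\theta\E R\Big(\sum_j\theta_jF_j\Big)+n^{-1+o(1)},
\]
where $\theta$ ranges over the probability simplex.
\end{corollary}

\begin{proof}
Each $\sum_j\theta_jF_j$ is the bagged model of $\sum_j\theta_jf_j$. Apply Theorem~\ref{thm:main} to the at most $(n+1)^T$ weight vectors whose entries are multiples of $1/n$. Restricting to these costs at most $1/n$, by Maurey's argument: replace $\theta$ by the frequencies of $n$ independent draws from it.
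\end{proof}

Sections~\ref{sec:blocks} to~\ref{sec:finish} prove Theorem~\ref{thm:main}. They use the parameters
\[
k=\Big\lceil\sqrt{\log n/\log\Lambda}\Big\rceil,\qquad
r=6k^2\lceil5\Lambda\rceil,\qquad
b=\Big\lfloor\frac{qn^{1-2/k}}{40r^3}\Big\rfloor,\qquad K=(4r)^k .
\]
We will show that the regret is at most
\begin{equation}\label{eq:target}
CK^{12}r^5\,\frac{n^{2/k}}{qn}.
\end{equation}
This implies the theorem, since $\log r\le C\log\Lambda$. If $b=0$, the algorithm returns $\hat F=0$, whose error is at most $1$, and \eqref{eq:target} holds trivially. From now on $b\ge1$.

\subsection{A bagged model depends on few blocks at a time}
\label{sec:blocks}

Split $\D$ into $r$ \emph{blocks} $W_1,\dots,W_r$ of $b$ examples each and a \emph{core} of $n_0=n-rb\ge(1-q/2)n$ examples. For $A\subseteq[r]$, let $F_j^A$ be the $j$th bagged model trained on the core and the blocks in $A$. Put
\[
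\Delta_j^A=\sum_{B\subseteq A}(-1)^{|A|-|B|}F_j^B,\qquad G_j=\sum_{|A|\le k}\Delta_j^A .
\]
By M\"obius inversion, $F_j$ is the sum of all the $\Delta_j^A$. The truncation $G_j$ is an extrapolation of jackknife type.

\begin{lemma}{\textup{\textbf{(Block expansion)}}}\label{lem:blocks}
We have $\E\|F_j-G_j\|^2\le n^{-2}$, and hence $\E R(G_j)\le\E R(F_j)+5/n$.
\end{lemma}

\begin{proof}
We drop the index $j$. By \eqref{eq:hoeffding}, $F^B$ is the sum of the terms $\binom md\binom{n_0+|B|b}{d}^{-1}h_J$, where $d=|J|\le m$ and $J$ lies in the core and the blocks in $B$. Fix $A\ne\emptyset$. The term $h_\emptyset$ cancels in $\Delta^A$.

Suppose $d\ge1$ and $J$ meets exactly the blocks in $E\subseteq A$. Put $N=n_0+|E|b$, $a=|A|-|E|$ and $y_d=b(d+r)/n_0$. From the identity $\binom Nd^{-1}=d\int_0^1x^{N-d}(1-x)^{d-1}\,\mathrm dx$, the coefficient of $h_J$ in $\Delta^A$ is
\[
\binom md\,d\int_0^1x^{N-d}(x^b-1)^a(1-x)^{d-1}\,\mathrm dx .
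\]
Since $1-x^b\le b(1-x)$, its absolute value is at most
\[
\binom md\binom Nd^{-1}b^a\,\frac{d(d+1)\cdots(d+a-1)}{(N+1)\cdots(N+a)}
\le\binom md\binom Nd^{-1}y_d^{\,a}.
\]
A union bound over the choice of one example in each block of $E$ shows that there are at most $\binom Nd(bd/N)^{|E|}\le\binom Nd y_d^{|E|}$ such sets $J$. Summing over $E$ and $d$ and using orthogonality,
\[
\E\|\Delta^A\|^2\le\sum_{d=1}^m\binom md\sigma_d^2\Big(\frac m{n_0}\Big)^d(y_d+y_d^2)^{|A|}.
\]
Now $m/n_0\le1-q/2$, so $(m/n_0)^d\le e^{-qd|A|/(2r)}$. Moreover,
\[
e^{-qd/(4r)}y_d\le\frac{2b}n\Big(\frac{4r}{eq}+r\Big)\le\frac{5br}{qn}\le1 .
\]
Together with \eqref{eq:hoeffding}, these bounds give $\E\|\Delta^A\|^2\le(10br/(qn))^{|A|}$. By the triangle inequality and the choice of $b$,
\[
\big(\E\|F-G\|^2\big)^{1/2}\le\sum_{a>k}\Big(\frac{10br^3}{qn}\Big)^{a/2}\le\sum_{a>k}\big(\tfrac12n^{-1/k}\big)^a\le\frac1n .
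\]
The second claim follows from $\|Y-F\|\le2$.
\end{proof}

For a function $\phi$ on $k$-sets, write $\bar\phi(S)$ for its average over the $k$-subsets of $S$. For a $k$-set $A$, define
\[
v_j(A)=\sum_{B\subseteq A}\binom r{|B|}\binom k{|B|}^{-1}\Delta_j^B .
\]
Then $G_j=\bar v_j([r])$, and $|v_j(A)|\le(1+2r)^k\le K$ pointwise. Given the core, $v_j(A)$ is a fixed symmetric function of the $k$ blocks in $A$. These are the only properties of $v_j$ used below. In the proofs we also evaluate $v_j$ on further independent blocks $W_{r+1},W_{r+2},\dots$, which the algorithm never sees.

For disjoint $k$-sets $A$ and $B$, define the convex combination
\[
G_j^{A,B}=\sum_{E\subseteq A\cup B,\ |E|=k}\frac{\binom{r-k}{|E\cap B|}}{\binom rk\binom k{|E\cap B|}}\;v_j(E).
\]
It is a version of $G_j$ in which the blocks in $B$ stand in for all the blocks outside $A$. A given $l$-subset of an $(r-k)$-set lies in a uniformly random $k$-subset with probability $\binom kl/\binom{r-k}l$. Therefore, for every $r$-set $S\supseteq A$,
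\begin{equation}\label{eq:pinned}
\avg_{B\subseteq S\setminus A,\ |B|=k}G_j^{A,B}=\bar v_j(S).
\end{equation}

\subsection{The combiner}

Put $t=\log(4T^3r^{2k}n)$ and $\delta=8K\sqrt{t/b}$. Let
\[
u_{ij}(A)=v_i(A)-v_j(A),\qquad w(u)=\|u\|+\delta .
\]
With $A$ and $B$ ranging over disjoint $k$-subsets of $[r]$, define
\begin{gather*}
\gamma_j=\max_{i,A}\frac{|\langle Y-G_j,u_{ij}(A)\rangle|}{w(u_{ij}(A))},\qquad
\Gamma_j=\max_{i,A,B}\frac{|\langle Y-G_j^{A,B},u_{ij}(A)\rangle|}{w(u_{ij}(A))},\\
\rho_{ij}=\max_Aw(u_{ij}(A)),\qquad
H_{ij}=R(G_j)-R(G_i)=\avg_A\big\langle(Y-G_i)+(Y-G_j),u_{ij}(A)\big\rangle .
\end{gather*}
The number $\gamma_j$ measures how much one step can improve $G_j$, and $\Gamma_j$ is a local version of it. The distance $\rho_{ij}$ governs how accurately $H_{ij}$ can be estimated. It can be much larger than $\|G_i-G_j\|$, because the terms $u_{ij}(A)$ may cancel. A cancellation of this kind drives Proposition~\ref{prop:oob}.

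These quantities are estimated as follows. For $i,j,l\in[T]$ and $k$-sets $A,E\subseteq[r]$, estimate $\langle Y-v_l(E),u_{ij}(A)\rangle$ by its empirical value on the first block outside $A\cup E$. Each inner product with $Y-G_l$ or $Y-G_l^{A,B}$ above is a convex combination of these, and is estimated by the same combination of estimates. Let $\hat w(u_{ij}(A))$ be $2\delta$ plus the empirical norm of $u_{ij}(A)$ on the first block outside $A$. Substitution defines $\hat\gamma_j$, $\hat\Gamma_j$, $\hat\rho_{ij}$ and $\hat H_{ij}$.

\begin{algorithm}[ht]
\caption{Anchored bag-stacking}\label{alg:main}
\begin{algorithmic}[1]
\State If $b=0$, return $0$. Otherwise fit $F_j^A$ for $j\le T$ and $|A|\le k$, and form the estimates above.
\For{$j=1,\dots,T$}
\State Let $u=\pm u_{ij}(A)$ attain $\hat\gamma_j$, signed so that the estimate of $\langle Y-G_j,u\rangle$ is nonnegative.
\State $g_j\gets\max\{\hat\gamma_j-\delta,0\}$ and $G_j^+\gets G_j+g_j\,u/\hat w(u)$\Comment{Improve each model}
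\EndFor
\State $a\gets\argmin_j\hat\Gamma_j$\Comment{Choose an anchor}
\State $\hat\jmath\gets\argmin_j\big(\hat H_{aj}+2\delta\hat\rho_{aj}-g_j^2\big)$\Comment{Compare with the anchor}
\State \textbf{return} $\hat F=G_{\hat\jmath}^+$, clipped to $[-1,1]$
\end{algorithmic}
\end{algorithm}

The improvement step exploits the curvature of the loss, as Audibert's star algorithm does~\cite{audibert}.

\begin{lemma}{\textup{\textbf{(Comparison through the anchor)}}}\label{lem:select}
With probability at least $1-1/n$, every $j$ satisfies
\[
\Gamma_a\le3\Gamma_j+4\delta\qquad\text{and}\qquad
R(\hat F)\le R(G_j)-\tfrac1{18}\gamma_j^2+8\delta\rho_{aj}+2\delta^2 .
\]
\end{lemma}

\begin{proof}
Write $u=u_{ij}(A)$. Both $(Y-v_l(E))u$ and $u^2$ are bounded by $4K^2$ and have second moment at most $4K^2\|u\|^2$. Each is averaged over a block independent of the data that define it. There are at most $2T^3r^{2k}$ such averages. By \eqref{eq:bernstein}, with probability at least $1-1/n$ each has error at most $\delta\|u\|/2+\delta^2/4$. We work on this event.

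The empirical norm of $u$ is then within $\delta$ of $\|u\|$, so $w\le\hat w\le3w$. Each estimated inner product of a residual with $u$ has error at most $\delta w(u)$. Consequently,
\[
\rho_{ij}\le\hat\rho_{ij}\le3\rho_{ij},\qquad
|\hat H_{ij}-H_{ij}|\le2\delta\rho_{ij},\qquad
\hat\gamma_j\le\gamma_j+\delta,\qquad
\gamma_j\le3\hat\gamma_j+\delta,
\]
and the last two bounds also hold for $\Gamma_j$. Hence $\Gamma_a\le3\hat\Gamma_j+\delta\le3\Gamma_j+4\delta$.

For the direction chosen in line 3, $\langle Y-G_j,u\rangle/\hat w(u)\ge\hat\gamma_j-\delta$ and $\|u\|\le\hat w(u)$. Expanding the square gives $R(G_j^+)\le R(G_j)-g_j^2$ for every $j$. So
\[
R(\hat F)-R(G_a)\le\hat H_{a\hat\jmath}+2\delta\hat\rho_{a\hat\jmath}-g_{\hat\jmath}^2
\le\hat H_{aj}+2\delta\hat\rho_{aj}-g_j^2
\le R(G_j)-R(G_a)+8\delta\rho_{aj}-g_j^2 .
\]
Finally, $\gamma_j\le3g_j+4\delta$ implies $g_j^2\ge\gamma_j^2/18-2\delta^2$.
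\end{proof}

\subsection{Why are two models that cannot be improved close to each other?}

It remains to control $\rho_{aj}$. The first lemma says that cancellation cannot occur simultaneously on all $r$-subsets of a slightly larger set. It is a quantitative form of the classical fact that inclusion matrices have full rank~\cite{gottlieb}.

\begin{lemma}{\textup{\textbf{(Inversion)}}}\label{lem:invert}
Let $k\le N\le r$ and $|\Omega|=N+k$. For every $k$-set $A\subseteq\Omega$ there are numbers $c_S$, indexed by the $N$-subsets of $\Omega$, such that $\sum_S|c_S|\le K$ and $\phi(A)=\sum_Sc_S\bar\phi(S)$ for every vector-valued function $\phi$ on the $k$-subsets of $\Omega$.
\end{lemma}

\begin{proof}
Inclusion and exclusion gives
\[
\phi(A)=\sum_{E\subseteq A}(-1)^{|E|}\binom{N+k-|E|}k\bar\phi(\Omega\setminus E).
\]
Since $|\Omega\setminus E|\ge N$, each $\bar\phi(\Omega\setminus E)$ is an average of values $\bar\phi(S)$ with $|S|=N$. The absolute coefficients sum to at most $2^k\binom{r+k}k\le K$.
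\end{proof}

To use this with $N=r$ we need $k$ more blocks than we have. The next lemma provides them. It says that a local property of a random sample almost always extends to some larger sample. Its proof uses the bounded search tree for hitting sets, and it is related to tail bounds for the sensitivity of Boolean formulas of small width~\cite{gopalan}.

\begin{lemma}{\textup{\textbf{(Extension)}}}\label{lem:extend}
Let $W_1,W_2,\dots$ be i.i.d. Call an $\ell$-set of indices \emph{bad} if the corresponding variables satisfy a fixed symmetric condition. Call a set \emph{clean} if it has no bad subset. Let $V_1,\dots,V_s$ be disjoint $k$-sets outside $[r]$. Then
\[
\Prob\big[\,[r]\text{ is clean and none of the sets }[r]\cup V_i\text{ is clean}\,\big]\le(\ell ks/r)^s .
\]
\end{lemma}

\begin{proof}
Put $V=\bigcup_iV_i$ and $\Omega=[r]\cup V$. The event says that $\Omega\setminus V$ is clean and that no $(\Omega\setminus V)\cup V_i$ is clean. By exchangeability, its probability is unchanged if $V_1,\dots,V_s$ are replaced by uniformly random disjoint $k$-subsets of $\Omega$, independent of the variables. We make this replacement, condition on the variables, and order the bad subsets of $\Omega$.

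Build a tree of subsets of $\Omega$ with root $\emptyset$. At a node $J$ with $|J|<s$, take the first bad set disjoint from $J$, if there is one. The children of $J$ are the $\ell$ sets obtained by adding one of its elements to $J$. The tree does not depend on $V$ and has at most $\ell^s$ nodes of size $s$.

Suppose that the event occurs and that $J\subseteq V$ is a node with $|J|<s$. Then $J$ misses some $V_i$, so a bad set disjoint from $J$ exists. The first such set meets $V$, because $\Omega\setminus V$ is clean. Thus $J$ has a child contained in $V$. By induction, $V$ contains a node of size $s$. A fixed $s$-set lies in $V$ with probability at most $(ks/r)^s$, and a union bound finishes the proof.
\end{proof}

\begin{lemma}{\textup{\textbf{(Rigidity)}}}\label{lem:rigid}
With probability at least $1-1/n$, all $i,j$ satisfy $\rho_{ij}\le2K^2(\Gamma_i+\Gamma_j+\delta)$.
\end{lemma}

\begin{proof}
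Condition on the core. Fix $i$, $j$ and $\tau>0$, and write $u=u_{ij}$. Call a $2k$-set bad if it can be split into $k$-sets $A,B$ with
\[
\big|\langle G_i^{A,B}-G_j^{A,B},u(A)\rangle\big|>\tau\,w(u(A)).
\]
If $\tau\ge\Gamma_i+\Gamma_j$, then $[r]$ is clean.

Suppose that some $\Omega\supseteq[r]$ with $|\Omega|=r+k$ is clean. Let $x$ be the maximum of $\|u(A)\|$ over the $k$-subsets of $\Omega$. For every $r$-set $S\subseteq\Omega$, identity \eqref{eq:pinned} gives
\[
\|\bar u(S)\|^2=\avg_{A\subseteq S}\ \avg_{B\subseteq S\setminus A}\langle G_i^{A,B}-G_j^{A,B},u(A)\rangle\le\tau(x+\delta).
\]
By Lemma~\ref{lem:invert}, $x^2\le K^2\tau(x+\delta)$. Hence $x\le K^2\tau+\delta$, and so $\rho_{ij}\le K^2\tau+2\delta$.

Apply Lemma~\ref{lem:extend} with $\ell=2k$ and $s=\lceil5\Lambda\rceil$. Since $\ell ks/r=1/3$, we obtain
\[
\Prob\big[\Gamma_i+\Gamma_j\le\tau\ \text{ and }\ \rho_{ij}>K^2\tau+2\delta\big]\le3^{-s}\le(Tn)^{-5}.
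\]
With probability at least $1-1/n$, this event occurs for no pair $i,j$ and no $\tau\in\{\delta,2\delta,\dots,2^{n-1}\delta\}$. We always have $\Gamma_i+\Gamma_j\le4K$ and $\delta\ge8K/\sqrt n$. So the grid contains a value $\tau$ between $\Gamma_i+\Gamma_j$ and $2(\Gamma_i+\Gamma_j)+\delta$. This value gives the claim.
\end{proof}

\subsection{Why does the improvement pay for the comparison?}
\label{sec:finish}

The algorithm gains an amount of order $\gamma_j^2$, whereas Lemma~\ref{lem:rigid} charges for $\Gamma_j$. On a particular sample, $\Gamma_j$ may be much larger than $\gamma_j$. For a fixed index $j$, they are comparable on average.

\begin{lemma}{\textup{\textbf{(Local and global improvement)}}}\label{lem:local}
For every fixed $j$, we have $\E\Gamma_j\le K^3\,\E\gamma_j$.
\end{lemma}

\begin{proof}
Fix a $k$-set $A\subseteq[r]$. For the $k$-subsets $B$ of $\Omega=[r+k]\setminus A$, define
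\[
\phi(B)=\bigg(\frac{\langle Y-G_j^{A,B},u_{ij}(A)\rangle}{w(u_{ij}(A))}\bigg)_{i\le T}\in\mathbb R^T .
\]
Let $S\subseteq\Omega$ have size $r-k$. By \eqref{eq:pinned}, $\|\bar\phi(S)\|_\infty$ is at most the value of $\gamma_j$ computed from the $r$ blocks in $A\cup S$. That value has the same distribution as $\gamma_j$. Lemma~\ref{lem:invert} with $N=r-k$ therefore gives $\E\|\phi(B)\|_\infty\le K\E\gamma_j$. Sum over the at most $r^{2k}\le K^2$ pairs $(A,B)$ in $[r]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$. With probability at least $1-2/n$, the conclusions of Lemmas~\ref{lem:select} and~\ref{lem:rigid} both hold. Then $\rho_{aj}\le2K^2(4\Gamma_j+5\delta)$, and
\[
R(\hat F)\le R(G_j)-\tfrac1{18}\gamma_j^2+64K^2\delta\,\Gamma_j+82K^2\delta^2 .
\]
The right side is nonnegative on every sample, since $\gamma_j^2\le R(G_j)$ by the Cauchy--Schwarz inequality. The left side never exceeds $4$. Taking expectations, and using Lemma~\ref{lem:local} and Jensen's inequality, we get
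\[
\E R(\hat F)\le\E R(G_j)-\tfrac1{18}(\E\gamma_j)^2+64K^5\delta\,\E\gamma_j+82K^2\delta^2+\frac8n .
\]
The two terms containing $\E\gamma_j$ sum to at most $CK^{10}\delta^2$, whatever its value. By Lemma~\ref{lem:blocks},
\[
\E R(\hat F)\le\E R(F_j)+CK^{12}\,\frac tb+\frac{13}n .
\]
Since $t\le r^2$ and $b\ge qn^{1-2/k}/(80r^3)$, this proves \eqref{eq:target}.
\end{proof}

The algorithm does not need to enumerate all bags. Replace each $F_j^A$ by an average over $n$ independent random bags. Use the same random index patterns for all $A$ of a given size, and average over the $|A|!$ orders of the blocks. Given the patterns, $v_j$ is still symmetric and bounded by $K$, so Lemmas~\ref{lem:select}, \ref{lem:rigid} and~\ref{lem:local} still hold. Given the data, the change in $G_j$ has mean zero and mean square at most $K^2/n$, which is absorbed in \eqref{eq:target}. Thus $Tn^{1+o(1)}$ base fits suffice when $\log T=n^{o(1)}$.

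\subsection{Why is stability not enough?}

\begin{theorem}{\textup{\textbf{(Minimax regret under hypothesis stability)}}}\label{thm:stability}
Let $T\ge2$, $\beta\ge0$ and
\[
\psi=\min\Big\{1,\ \sqrt{\beta\log T}+\frac{\log T}n\Big\}.
\]
Every library of $T$ algorithms has a combiner whose regret is at most $C\psi$ for all $P$ under which the algorithms have hypothesis stability $\beta$. Conversely, there is a library for which every combiner has regret at least $c\psi$ for some such $P$.
\end{theorem}

This lower bound and the next one use a common construction, based on additive secret sharing~\cite{benaloh}. Fix integers $N,L,s$ and a number $\varepsilon\in(0,1]$. Fix also a family $\mathcal E$ of pairs $(e,l)$, where $e$ is an $s$-subset of $[N]$ and $l\in[L]$. Draw $\omega\in\{\pm1\}^L$ and labels $y\in\{\pm1\}^N$ uniformly and independently. For each $(e,l)\in\mathcal E$, independently draw a sign $\zeta_{e,l}$ with mean $\varepsilon$. Then draw signs $(\sigma_{e,l,x})_{x\in e}$, called shares, uniformly subject to
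\[
\prod_{x\in e}\sigma_{e,l,x}\,y_x=\omega_l\,\zeta_{e,l}.
\]
The random distribution $P$ picks an identifier $x\in[N]$ uniformly. The input is $x$ together with all its shares, and the output is $y_x$.

Condition on the identifiers of the $n$ training examples and of the test example, and suppose that they are distinct. Any proper subset of the shares of a pair is uniform. Hence all the information about $(\omega,Y)$ in $(\D,X)$ is carried by two kinds of observable signs:
\begin{itemize}
\item[$(i)$] $\omega_l\zeta_{e,l}$, for pairs in $\mathcal E$ where $e$ consists of training identifiers;
\item[$(ii)$] $o_{e,l}=Y\omega_l\zeta_{e,l}$, for pairs in $\mathcal E$ where $e$ consists of the test identifier and $s-1$ training identifiers.
\end{itemize}
Identifiers repeat with probability at most $n^2/N$. We take $N$ so large that this has a negligible effect on the regret.

Our libraries have one member for each value of $\omega$, with repetitions if $2^L<T$. It suffices to compare a combiner with the member indexed by the true $\omega$, on average over $P$.

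\begin{proof}[Proof of Theorem~\ref{thm:stability}]
For the upper bound, train the algorithms on $n-h$ examples and apply Theorem~\ref{thm:pm} to the other $h$. The loss is $4$-Lipschitz, so the regret is at most $4h\beta+8\log T/(h+1)$. Take $h=\min\{n,\lfloor\sqrt{\log T/\beta}\rfloor\}$, with $h=n$ if $\beta=0$. If $\psi=1$, return zero instead.

For the lower bound, put
\[
L=\min\{\lfloor\log_2T\rfloor,n\},\qquad
s=\min\big\{1+\lfloor n\sqrt{\beta/L}\rfloor,\ \lfloor n/L\rfloor\big\},\qquad
p=4\binom{n+1}s>L .
\]
Let $N$ be a large multiple of $p$, let $\varepsilon=1$, and let $(e,l)\in\mathcal E$ exactly when $\sum_{x\in e}x\equiv l\pmod p$. The algorithm $\mathcal A_\omega$ predicts $\omega_lo_{e,l}$ for the first pair of kind $(ii)$ in a fixed order on $\mathcal E$. It predicts $0$ if there is no such pair.

Give the test example the index $n+1$. Define the color of an $s$-subset of $[n+1]$ as the sum of its identifiers modulo $p$. Colors are uniform. They are pairwise independent, because each of two distinct $s$-sets contains an index missing from the other.

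Deleting example $i$ can change a prediction only if some set containing both $i$ and $n+1$ has a color in $[L]$. This has probability at most
\[
\frac{Ls(s-1)}{4n(n+1)}\le\frac{L(s-1)^2}{2n^2}\le\beta .
\]
The same bound holds for smaller samples. So every member of the library has hypothesis stability $\beta$ under every realization of $P$.

Let $E_1$ be the event that some set containing $n+1$ has a color in $[L]$. Let $E_2\subseteq E_1$ be the event that exactly one such set exists and that no other $s$-set has its color. Put $\pi=L\binom n{s-1}/p=Ls/(4(n+1))\le1/4$. Pairwise independence gives
\[
\Prob[E_2]\ge\pi\big(1-\pi-\tfrac14\big)\ge\pi/2 .
\]
When the identifiers are distinct, the algorithm with the true $\omega$ has loss $0$ on $E_1$ and loss $1$ elsewhere. Outside $E_1$, no observable sign involves $Y$. On $E_2$, the only one that does is $Y\omega_l$, and $\omega_l$ appears nowhere else. In both cases $Y$ is uniform given $(\D,X)$, so every combiner has conditional expected loss at least $1$. The average regret is therefore at least $\pi/2-Cn^2/N$. This is at least $c\psi$ for large $N$, by the choice of $s$.
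\end{proof}

With $T=2$ and $\beta=1/n$, the minimax regret has order $n^{-1/2}$. Bagged models need not be this stable, yet Theorem~\ref{thm:main} gives them the rate $n^{-1+o(1)}$. Its proof uses the decay of the differences of all orders in Lemma~\ref{lem:blocks}, whereas hypothesis stability controls only the first difference.

\subsection{Can bag-stacking attain the classical rate?}

\begin{theorem}{\textup{\textbf{(Lower bound for bagged models)}}}\label{thm:lower}
Let $n$ be sufficiently large, $n/2\le m\le n$, $T\ge2$ and $\log T\le n^{1/4}$. There are $T$ base algorithms with bag size $m$ such that every combiner has regret at least $c(\log T)(\log n)/n$ for some $P$.
\end{theorem}

\begin{proof}
Use the construction above, with $\mathcal E$ containing all pairs and with
\[
L=\lfloor\log_2T\rfloor,\qquad s=\lfloor\tfrac14\log_3n\rfloor,\qquad\varepsilon^2=\frac1{32}\binom ns^{-1}.
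\]
Put $M=\binom n{s-1}$, $M'=\binom m{s-1}$ and $\lambda=LM\varepsilon^2=Ls/(32(n-s+1))$. Then $\lambda$ has order $(\log T)(\log n)/n$. The base algorithm indexed by $\omega$ returns
\begin{equation}\label{eq:kernel}
\frac{\varepsilon M}{M'}\sum_{l\le L}\sum_e\omega_l\,o_{e,l},
\end{equation}
clipped to $[-1,1]$. Here $e$ ranges over the $M'$ sets made of the test identifier and $s-1$ identifiers in the bag. It returns $0$ if these identifiers are not all distinct.

Condition on distinct identifiers and take the true $\omega$. Without clipping, the bagged prediction is $\varepsilon Y$ times a sum of $LM$ independent signs with mean $\varepsilon$. Its expected loss is at most $(1-\lambda)^2+\lambda$.

For large $n$ we have $M/M'\le3^s\le n^{1/4}$ and $\lambda\le1/2$. By Hoeffding's inequality, \eqref{eq:kernel} leaves $[-1,1]$ with probability at most $2\exp(-M'/(8\lambda M))\le2\exp(-n^{1/3})$. Its absolute value is always at most $LM\le\exp(C\log^2n)$. Clipping therefore changes the expected loss of the bagged model by $o(1/n)$. This loss is thus at most $1-\lambda+\lambda^2+o(1/n)$.

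We now bound the loss of a combiner. For a uniform sign $\eta$ and an observation $O$, put $\chi(\eta;O)=\E\big[(\E[\eta\mid O])^2\big]$. The mutual information $I(\eta;O)$ lies between $\chi(\eta;O)/2$ and $\chi(\eta;O)$. It is subadditive over observations that are independent given $\eta$. For such observations,
\begin{equation}\label{eq:subadd}
\chi(\eta;O_1,\dots,O_h)\le2\sum_i\chi(\eta;O_i).
\end{equation}

Let $O_l$ collect the signs of kinds $(i)$ and $(ii)$ with index $l$. The signs $\omega_l$ and $Y\omega_l$ are independent, and their product is $Y$. The observation $O_l$ consists of $\binom ns$ noisy copies of the first and $M$ noisy copies of the second, each with $\chi=\varepsilon^2$. Hence $\E[Y\mid O_l]$ is a product of two independent conditional means, and \eqref{eq:subadd} gives
\[
\chi(Y;O_l)\le2\binom ns\varepsilon^2\cdot2M\varepsilon^2=\frac{M\varepsilon^2}8 .
\]
The $O_l$ are independent given $Y$, so a second use of \eqref{eq:subadd} gives $\chi(Y;O_1,\dots,O_L)\le\lambda/4$. Every combiner therefore has expected loss at least $1-\lambda/4$. The average regret is at least $3\lambda/4-\lambda^2-o(1/n)-Cn^2/N$, which exceeds $\lambda/2$ for large $n$ and $N$.
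\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Arbitrary bagged models can be stacked so as to match the best of them, trained on all the data, up to $n^{-1+o(1)}$. Out-of-bag weights do not achieve this in general, and hypothesis stability alone cannot imply it.

The result concerns expected error under the bounded squared loss. Its constants are large, and we make no claim about the practical performance of Algorithm~\ref{alg:main}. The lower-order factor also remains open. For bags of size $n/2$ and a library of polynomial size, $n$ times the minimax regret lies between $c\log T\log n$ and $\exp(C\sqrt{\log n\log\log n})$.

\end{document}
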